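# The Price of Knapsacks: How Often Must a Sub-optimal Arm Be Played in Bandits with Knapsacks?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine, up to logarithmic factors, how often a sub-optimal arm has to be played in the bandits with knapsacks (BwK) problem. Li, Sun and Ye (2021) bound this number by $O(\log T/\delta^2)$, where $\delta$ is a gap of the entire underlying linear program. The multi-armed bandit problem suggests replacing $\delta$ by the arm's own reduced cost $\Delta_i$. We show that the right replacement is $\Delta_i/d$, where $d$ is the number of knapsacks. We first construct non-degenerate instances with a single sub-optimal arm, which any algorithm must play $\tilde\Omega(d^2/\Delta_i^2)$ times to avoid linear regret. We then give a two-phase algorithm that plays each sub-optimal arm $\tilde O(d^2/\Delta_i^2)$ times, however ill-conditioned the linear program is. The total cost of these plays is $\tilde O(\sum_i1/\Delta_i+d^2/\Delta_{\min})$, and both terms are necessary. Finally, we show that the one-phase algorithm conjectured to be optimal by Li, Sun and Ye misses the best coefficient of $\log T$ by an unbounded factor.

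## 1 Introduction

In the multi-armed bandit (MAB) problem, an arm with gap $\Delta$ needs about $\log T/\Delta^2$ plays, whatever the other arms are (Lai and Robbins, 1985; Auer et al., 2002). *Bandits with Knapsacks* (BwK), due to Badanidiyuru et al. (2013), adds $d$ resource constraints and thereby covers applications such as pricing with limited inventory. The gap of an arm becomes its reduced cost $\Delta_i$ in a linear program (LP). Li, Sun and Ye (2021), henceforth LSY, showed that the regret of any BwK algorithm splits into the reduced costs of the arms it plays and the value of the resources it leaves unused. We ask how small the first part can be made.

Two kinds of upper bounds are known. For general non-degenerate instances, LSY play every sub-optimal arm $O(\log T/\delta^2)$ times, where $\delta$ can be arbitrarily smaller than every $\Delta_i$. The bounds of Flajolet and Jaillet (2015) and Kumar and Kleinberg (2022) also depend on the conditioning of the LP. Sankararaman and Slivkins (2021) recover the MAB rate $O(\log T/\Delta_i^2)$, but only with one resource besides time and one optimal arm. Since one play reveals all $d$ consumptions of an arm, one might expect their rate to hold in general at the cost of a factor $\log d$.

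We show that the cost is a factor $d^2$. Specifically, we prove three results.

- **Lower bound (Proposition 1).** There are non-degenerate instances with exactly one sub-optimal arm, of reduced cost about $\Delta$, on which that arm must be played $\Omega(d^2/(\Delta^2\log^6d))$ times to avoid linear regret. The regret against the optimal dynamic policy is $\Omega(d^2/(\Delta\log^6d))$.
- **Matching upper bound (Propositions 2–4).** The $\delta$ in LSY's bound on sub-optimal plays can be replaced by $\max\{\delta,\Delta_i/d\}$, while the value of the unused resources stays bounded in $T$.
- **Counterexample (Proposition 5).** With $d=2$, the one-phase algorithm of LSY plays an arm of constant reduced cost $\Omega(\log T/\delta)$ times, where $O(\log T)$ plays suffice.

To our knowledge, Proposition 1 is the first lower bound in which the number of plays of a sub-optimal arm grows polynomially with $d$. The $\Omega(\sqrt T)$ bounds of Sankararaman and Slivkins (2021) use perturbations that shrink with $T$. Our family of instances does not depend on $T$.

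**Other related literature:** Optimistic LPs for BwK are due to Agrawal and Devanur (2014), and our Phase II is a variant of re-solving (Jasin and Kumar, 2012; LSY). Gangrade et al. (2024) and Ben Yahmed (2026) obtain polylogarithmic regret under soft constraints by showing that a wrong basis requires a large estimation error. Our Lemma 6 is of this kind. Sampling the most uncertain component of a solution is familiar from combinatorial pure exploration (Chen et al., 2014).

Our lower bound borrows three ideas:

- the hardness of estimating an $\ell_1$ norm in noise (Lepski et al., 1999; Cai and Low, 2011);
- Gaussians that oscillate along special directions (Diakonikolas et al., 2017; Bruna et al., 2021);
- the uncertainty principle for random orthogonal matrices (Lyubarskii and Vershynin, 2010).

## 2 Model and Setup

There are $m$ arms, $d$ resources and $T$ rounds. In each round the algorithm plays an arm or idles. Idling takes the place of the usual null arm. A play of arm $i$ draws a reward in $[0,1]$ and a consumption vector in $[0,1]^d$ from a fixed unknown distribution, independently of the past. The means are $\mu_i$ and $c_i$, and $C=(c_1,\dots,c_m)$.

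**Assumption 1.** Every resource has budget $bT$, where $b\in(0,1]$. Resource 1 is time, and every play is known to consume exactly $b$ of it.

The process ends after round $T$, or with the first play that overdraws a budget. That play earns nothing. Regret is OPT minus the expected reward, where OPT is the value of the best policy that knows the distributions.

The per-round LP and its dual are
$$v=\max\{\mu^\top x:\ Cx\le b\mathbf 1,\ x\ge0\}=\min\{b\mathbf 1^\top y:\ C^\top y\ge\mu,\ y\ge0\},$$
with optimal solutions $x^*$ and $y^*$. Let $\mathcal I^*$ be the support of $x^*$, and let $\mathcal J^*$ be the set of binding constraints. Their complements are $\mathcal I'$ and $\mathcal J'$. We keep the assumption of LSY.

**Assumption 2.** The solution $x^*$ is unique and $|\mathcal I^*|=|\mathcal J^*|$.

The reduced cost $\Delta_i=c_i^\top y^*-\mu_i$ is then positive exactly on $\mathcal I'$. Write $\Delta_{\min}=\min_{i\in\mathcal I'}\Delta_i$. Since $b\|y^*\|_1=v\le1$, we have $\Delta_i\le1/b$.

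Let $v_i$ be the LP value with the extra constraint $x_i=0$. Let $v^j$ be the LP value when the slack of constraint $j$ is subtracted from the objective. The gap of LSY is
$$\delta=v-\max\Big\{\max_{i\in\mathcal I^*}v_i,\ \max_{j\in\mathcal J'}v^j\Big\}\in(0,1].$$

Let $n_i$ be the total number of plays of arm $i$, and let $B^{(\tau)}$ be the final vector of remaining budgets. Both account for an overdrawing play, so $B^{(\tau)}\ge-\mathbf 1$. Idle rounds count as unused time. Define the *arm term* and the *knapsack term* by
$$\mathcal A=\sum_{i\in\mathcal I'}\Delta_i\,\mathbb E[n_i],\qquad \mathcal K=\mathbb E[B^{(\tau)}]^\top y^*\ \ge-1/b.$$
The following is a two-sided form of Proposition 1 of LSY.

**Lemma 1.** Every algorithm satisfies
$$\mathcal A+\mathcal K-(Tv-\mathrm{OPT})\le\mathrm{Regret}\le\mathcal A+\mathcal K+2/b.$$

In all formal statements and proofs, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only. Proofs are in the appendix.

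## 3 A Lower Bound for Sub-optimal Plays

### 3.1 The Quadratic Price of Knapsacks

**Proposition 1.** There are absolute constants $c_0,d_0>0$ such that the following holds. Let $d\ge d_0$, $0<\Delta\le c_0/\log^3d$ and $T\ge(d/\Delta)^4$. For every algorithm there is an instance with $b=1/2$, at most $d$ arms and at most $d$ resources that satisfies Assumptions 1 and 2 and has these properties.

(a) There is exactly one sub-optimal arm $\ell$. Moreover, $\Delta_\ell\in[\Delta,2\Delta]$, $\delta\ge\Delta^2/d^8$ and $\mathrm{OPT}\ge Tv-d$.

(b) Either $\mathcal K\ge\Delta T/d^2$, or
$$\mathbb E[n_\ell]=\Omega\Big(\frac{d^2}{\Delta^2\log^6d}\Big).$$

In both cases, $\mathrm{Regret}=\Omega\big(d^2/(\Delta\log^6d)\big)$.

On these instances the MAB formula $\sum_{i\in\mathcal I'}\log T/\Delta_i$ is at most $\log T/\Delta$. It therefore understates the regret until $T$ is exponential in $d^2/\log^6d$.

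The intuition is as follows. An arm of weight $1/d$ affects the LP by only $\Delta/d$. Whether it is optimal can thus depend on features of size $\Delta/d$ in the other arms, and seeing one such feature takes $d^2/\Delta^2$ plays. If many arms must be inspected this closely before anything is learned, the sub-optimal arm has a good chance of being among them.

The construction has to block two shortcuts. An algorithm could pool a few plays of many arms, or it could closely inspect a small sample of arms.

### 3.2 The Hard Instances

**Lemma 2.** There is an absolute constant $\alpha\in(0,1)$ such that, for all large $k$ and $q=\lfloor\alpha k\rfloor$, some $k\times k$ orthogonal matrix has all its $q\times q$ submatrices of operator norm at most $1/2$.

Set $p=2\lceil\log_2d\rceil$, $k=\lfloor d/(5p)\rfloor$ and $K=pk$. Let $u_1,\dots,u_k$ be the columns of the matrix in Lemma 2. Their entries satisfy $|u_{ji}|\le1/2$. Define
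$$\kappa=5\sqrt{\log k},\qquad a=\frac1{4K},\qquad h=\frac a{80\kappa},\qquad \epsilon=\frac{10^4\kappa^3\Delta}{q},\qquad \eta=\kappa\epsilon.$$
Let $h_j=h$ for $j\le q$, and $h_j=h/k$ for $j>q$. Since $K\eta=O(\Delta\log^3d)$, we may choose $c_0$ so that $K\eta\le1/100$.

**Arms.** There are $2K+2$ arms, all with deterministic rewards.

- There are $K$ *probes* with reward $1/2$, divided into $p$ blocks of size $k$. Probe $i$ lies in block $g(i)$.
- Each probe $i$ has a *twin* $i'$ with reward $(1-\eta)/2$.
- A *bonus* arm, with variable $x_+$, has reward $1$.
- A *filler* arm has reward $1/2$.

A play of probe $i$ draws a sign in $\{\pm1\}$ with mean $\theta_i=\epsilon Z_i$. These signs are the only random outcomes, and $Z\in\mathbb R^K$ is the only unknown.

**Knapsacks.** Write $|x|=\mathbf 1^\top x$, and let $\iota=1-|x|$ be the idle fraction. A linear form $f$ with coefficients $f_i\in[-1,1]$ defines a knapsack of which arm $i$ consumes $(1-f_i)/2$. Its LP slack is $(\iota+f(x))/2$. Without idling, it thus imposes $f(x)\ge0$.

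For each probe put $s_i=x_i+x_{i'}-2a|x|$, and let $s_g\in\mathbb R^k$ collect block $g$. Assign to the probes distinct sets $A_\ell\subset[p]$ of size $p/2$, which is possible since $\binom p{p/2}\ge d$. Let $\omega_{\ell g}=1/4$ if $g\in A_\ell$, and $\omega_{\ell g}=1/8$ otherwise. Besides time, we use these $4K$ forms:
$$\begin{aligned}
\text{floors:}\quad&\phi_i(x)=x_{i'}-a|x| &&\text{for each probe }i,\\
\text{boxes:}\quad&\beta^\pm_{gj}(x)=h_j|x|\mp u_j^\top s_g &&\text{for }g\in[p],\ j\in[k],\\
\text{selectors:}\quad&\psi_\ell(x)=\tfrac14|x|-x_++\sum_{\text{probes }i}\omega_{\ell g(i)}\theta_ix_i-3\Delta x_\ell &&\text{for each probe }\ell.
\end{aligned}$$
In the realized consumption of a selector, $\theta_i$ is replaced by the sign drawn. All realized coefficients lie in $[-1,1]$.

The boxes make the LP extract from block $g$ an amount roughly proportional to $\sum_{j\le q}|u_j^\top Z_g|$. These amounts decide which selector $\psi_\ell$ binds, and that selector penalizes probe $\ell$. The twin $\ell'$ then replaces $\ell$. The floors keep every twin in the optimal solution.

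### 3.3 Hiding the Sub-optimal Arm

Let $\varphi$ be the standard normal density, and define
$$\varphi_\pm(z)=\varphi(z)\,\frac{1\pm\cos\kappa z}{1\pm e^{-\kappa^2/2}}.$$
For each probe $\ell$ we define a prior $P_\ell$ on $Z$, under which the coordinates $z_{gj}=u_j^\top Z_g$ are independent. For $j>q$ they are standard normal. For $j\le q$ they have density $\varphi_+$ if $g\in A_\ell$, and $\varphi_-$ otherwise. The first lemma says that the LP recovers $\ell$ from $Z$.

**Lemma 3.** There is an event $\mathcal G_\ell$ with $P_\ell(\mathcal G_\ell)\ge1-k^{-1/3}$ on which $\|Z\|_\infty\le\kappa$ and the instance satisfies Assumption 2 and Proposition 1(a), with $\mathcal I'=\{\ell\}$. On this event, time has dual price at least $1/5$, and each floor $\phi_i$ with $i\ne\ell$ has dual price at least $3\eta/4$.

Call a probe *inspected* once it has been played $N=\lfloor\epsilon^{-2}\rfloor$ times. Let $S$ be the set of the first $q$ inspected probes, or of all inspected probes if there are fewer. The next two lemmas say that $S$ is nearly independent of $\ell$, and that an algorithm cannot afford to have $|S|<q$.

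**Lemma 4.** For every algorithm there is a distribution $Q$ with the following property. For every $\ell$, if $Z\sim P_\ell(\cdot\mid\mathcal G_\ell)$, then the law of $S$ is within $O(k^{-1/3})$ of $Q$ in total variation.

**Lemma 5.** If $Z\in\mathcal G_\ell$, every run with $|S|<q$ has $y^{*\top}B^{(\tau)}\ge8\Delta T/d^2-2$.

## 4 Two-Phase Algorithm

Our algorithm keeps the two phases of LSY and their test for optimal arms. The main change is the sampling rule of Phase I.

Let $L=\log(3mdT)$. At any moment, let $N_i$ be the number of plays of arm $i$ so far, and put $r_i=\sqrt{L/\max\{N_i,1\}}$. Let $\hat\mu$ and $\hat C$ be the empirical means. The time row is exact, and the other entries of an unplayed arm are zero. For real $\lambda$, define
$$V(\lambda)=\max\big\{(\hat\mu+\lambda r)^\top x:\ \ |x|\le1,\ \ (\hat Cx)_j-\lambda r^\top x\le b\ \ (j\ge2),\ \ x\ge0\big\}.$$
Let $V_i(\lambda)$ be the same value with the extra constraint $x_i=0$. Put $T_1=\lceil T^{2/3}\rceil$ and $H_t=T-t+1$. Let $B^{(t)}$ be the remaining budget after round $t$.

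**Algorithm 1.**

*Phase I: identifying the optimal arms.* Set $\hat{\mathcal I}=\emptyset$. For $t=1,\dots,T_1$:

1. Add to $\hat{\mathcal I}$ every $i$ with $V_i(1)<V(-1)$.
2. Let $x$ be an optimal vertex for $V(3)$ and $w=r^\top x$. Set $P=\{i:\ x_ir_i\ge w/(4d),\ r_i\ge w/4\}$.
3. Partition $P$ by the value of $\lfloor\log_2\max\{N_i,1\}\rfloor$. Let $P'$ be the class with the largest $\sum x_ir_i$.
4. Play $i\in P'$ with probability proportional to $x_i$.

Then play each arm of $\hat{\mathcal I}$ another $\lceil T_1/m\rceil$ times, and freeze $\hat\mu$ and $\hat C$.

*Phase II: spending the budgets.* In its first round $t_0$, set $e_{t_0}=2\big(\mathbf 1-B^{(t_0-1)}/(bH_{t_0})\big)$. While $\|e_t\|_\infty\le1/2$ and $H_t\ge3/b$:

5. Let $x_t$ be an optimal vertex of $\max\{\hat\mu^\top x:\ \hat Cx\le b(\mathbf 1-e_t),\ x\ge0,\ x_i=0\text{ for }i\notin\hat{\mathcal I}\}$.
6. Play arm $i$ with probability $x_{t,i}$, and idle otherwise. Let $C_t$ be the realized consumption.
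7. Set $\xi_{t,1}=0$ and $\xi_{t,j}=(C_t-\hat Cx_t)_j/b$ for $j\ge2$. Update $e_{t+1}=e_t+(2\xi_t-e_t)/(T-t)$.

Idle in all remaining rounds.

An arm can enter an optimistic solution only because *other* arms are overrated. Step 2 declines to play an arm unless its own uncertainty accounts for a $1/(4d)$ share of the total. In Phase II, the factor 2 corrects budget deviations twice as fast as ordinary re-solving. This keeps the bias of the frozen estimates from accumulating.

## 5 Regret Analysis

Assumptions 1 and 2 hold throughout this section.

### 5.1 Analysis of Phase I

**Proposition 2.** For every $T$ and every $i\in\mathcal I'$, Algorithm 1 satisfies
$$\mathbb E[n_i]=O\Big(\frac L{b^2}\min\Big\{\frac{d^2}{\Delta_i^2},\frac1{\delta^2}\Big\}\Big),\qquad 
\mathcal A=O\Big(\frac{L^3}{b^2}\Big(\sum_{i\in\mathcal I'}\frac1{\Delta_i}+\frac{d^2}{\Delta_{\min}}\Big)\Big).$$

The term $1/\delta^2$ is the guarantee of LSY (their Proposition 3). In the bound on $\mathcal A$, the sum is necessary already for MAB (Lai and Robbins, 1985). The term $d^2/\Delta_{\min}$ is necessary by Proposition 1.

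### 5.2 Analysis of Phase II

**Proposition 3.** There is an absolute constant $c_1$ such that, if $T^{2/3}\ge c_1mL/(b^4\delta^2)$, then Algorithm 1 has
$$\mathcal K=O\Big(\frac{\log(3d)}{b^2\delta}\Big).$$

The Phase II analysis of LSY also requires $T$ to exceed an instance-dependent threshold. On the instances of Proposition 1, our threshold is polynomial in $d/\Delta$. At such horizons, Propositions 1–3 determine the necessary number of plays up to a power of $\log(d/\Delta)$.

### 5.3 Regret Upper Bound for Algorithm 1

Lemma 1 and Propositions 2 and 3 immediately give the following.

**Proposition 4.** Under the condition of Proposition 3, the regret of Algorithm 1 is
$$O\bigg(\frac1{b^2}\min\Big\{L\sum_{i\in\mathcal I'}\frac{d^2}{\Delta_i},\ \ L^3\Big(\sum_{i\in\mathcal I'}\frac1{\Delta_i}+\frac{d^2}{\Delta_{\min}}\Big)\Big\}+\frac{\log(3d)}{b^2\delta}\bigg),$$
where the minimum is zero if $\mathcal I'=\emptyset$.

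For comparison, the bound of LSY is
$$O\Big(\frac{md\log T}{b^3\delta^2}+\frac{d^4}{b^2\min\{\chi^2,\delta^2\}\min\{1,\sigma^2\}}\Big).$$
Here $\chi$ is the smallest positive entry of $x^*$, and $\sigma$ is the least singular value of the optimal basis. In Proposition 4, $\chi$ and $\sigma$ do not appear, and $\delta$ does not multiply $\log T$.

### 5.4 The One-Phase Algorithm

LSY close their paper with a one-phase algorithm (their Algorithm 2). In each round it solves the optimistic LP with the remaining budgets and samples from the normalized solution. Its confidence bounds have radius $\sqrt{2\log T/N_i}$ and are clipped to $[0,1]$. We take the time row and the null arm as known. LSY conjecture that this algorithm achieves the optimal problem-dependent bound.

**Proposition 5.** Let $b=1/2$ and $0<\varepsilon\le1/100$. Consider one resource besides time, and three deterministic arms with (reward, consumption) equal to
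$$(1/2,\ 1/2+\varepsilon),\qquad(1/8,\ 0),\qquad(5/8,\ 1).$$
Assumption 2 holds with $\mathcal I'=\{3\}$, $\Delta_3\in[1/5,1/4]$ and $\delta=\Theta(\varepsilon)$. For all large $T$, the one-phase algorithm has
$$\mathbb E[n_3]\ge\frac{\log T}{10\varepsilon},\qquad\mathrm{Regret}\ge\frac{\log T}{50\varepsilon}-3.$$

On the same instance, Algorithm 1 has regret $O(\log T+1/\varepsilon)$ for large $T$. So the conjecture fails if optimality means the best coefficient of $\log T$, even up to a factor depending on $m$, $d$ and $b$. The example does not rule out logarithmic regret with a larger coefficient.

## 6 Conclusion

For the purpose of avoiding a sub-optimal arm, its effective gap in BwK is its reduced cost divided by the number of knapsacks. Up to logarithmic factors, this gap is attainable on every non-degenerate instance and cannot be improved in general.

Several questions remain. Our upper bound multiplies $d^2$ by $\log T$, while our lower bound does not grow with $T$. We do not claim that the bound on $\mathcal K$, or the dependence on $b$, is tight. Finally, we have not combined Proposition 2 with an $\tilde O(\sqrt T)$ worst-case guarantee.

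## Appendix A. Proofs of Sections 2 and 3

From A2 on, $d$ is larger than a suitable absolute constant.

### A1 Proof of Lemma 1

Let $n=(n_i)$. Wald's identity gives $\mathbb E[B^{(\tau)}]=bT\mathbf 1-C\,\mathbb E[n]$. Hence $Tv-\mu^\top\mathbb E[n]=\mathcal A+\mathcal K$. The expected reward lies between $\mu^\top\mathbb E[n]-1$ and $\mu^\top\mathbb E[n]$. Applying this to policies that know the distributions gives $\mathrm{OPT}\le Tv+1/b$. Both inequalities follow. ∎

### A2 Proof of Lemma 2

Let $U$ be a Haar-distributed orthogonal matrix. For fixed unit vectors $x,x'$, the spherical cap bound gives $\mathbb P(|x^\top Ux'|>1/4)\le2e^{-k/32}$.

The unit sphere of $\mathbb R^q$ has a $1/4$-net of size at most $9^q$. The norm of a $q\times q$ matrix is at most twice the maximum of its bilinear form over pairs from this net. So the failure probability is at most $2(9ek/q)^{2q}e^{-k/32}$, which is below 1 for small $\alpha$ and large $k$. ∎

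### A3 Proof of Lemma 3

Fix $\ell$, and write $\omega_g=\omega_{\ell g}$.

**Step 1: a dual solution.** Define $\zeta\in\mathbb R^K$ by $\zeta_i=\omega_{g(i)}\theta_i$ for $i\ne\ell$, and $\zeta_\ell=-\eta$. Let $\lambda_{gj}=u_j^\top\zeta_g$ and $\varsigma_{gj}=\operatorname{sgn}\lambda_{gj}$. With the convention $u_{j\ell}=0$ in blocks not containing $\ell$,
$$\lambda_{gj}=\omega_g\epsilon\big(z_{gj}-(\kappa/\omega_g+Z_\ell)\,u_{j\ell}\big).\tag{1}$$

The objective satisfies $2\mu^\top x=|x|+x_+-\eta\sum_ix_{i'}$. Eliminate $x_+$ using $\psi_\ell$. For $i\ne\ell$, substitute $x_i=a|x|+s_i-\phi_i$ and $x_{i'}=a|x|+\phi_i$. Substitute $x_{\ell'}=2a|x|+s_\ell-x_\ell$. The terms in $s$ add up to
$$\zeta^\top s=\sum_{g,j}|\lambda_{gj}|\big(h_j|x|-\beta_{gj}^{\varsigma_{gj}}\big).$$
We obtain the identity
$$2\mu^\top x=2\bar v|x|-2\bar\Delta x_\ell-\psi_\ell-\sum_{i\ne\ell}(\eta+\zeta_i)\phi_i-\sum_{g,j}|\lambda_{gj}|\beta_{gj}^{\varsigma_{gj}},\tag{2}$$
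where
$$2\bar\Delta=3\Delta-\eta-\omega_{g(\ell)}\theta_\ell,\qquad 2\bar v=\tfrac54+a\sum_i(\zeta_i-\eta)+\sum_{g,j}|\lambda_{gj}|h_j.$$

Let $\mathcal F$ be the set of the $2K$ knapsack forms subtracted in (2), and let $y_f$ be their coefficients. Put $y_1=2\bar v-\sum_{f\in\mathcal F}y_f$. Then (2) reads
$$\bar v-\mu^\top x=\bar\Delta x_\ell+y_1\frac\iota2+\sum_{f\in\mathcal F}y_f\,\frac{\iota+f(x)}2.\tag{3}$$

Suppose $\|Z\|_\infty\le\kappa$. Then $\bar\Delta\in[\Delta,2\Delta]$, because $\eta/\Delta\to0$ as $d\to\infty$. For $i\ne\ell$ we have $\eta+\zeta_i\in[3\eta/4,5\eta/4]$. Also $\sum|\lambda_{gj}|\le\sum_g\sqrt k\|\zeta_g\|_2\le K\eta$ and $|2\bar v-5/4|\le\eta$. Therefore $y_1\ge1/4-4K\eta\ge1/5$.

**Step 2: the event.** Let $M_\pm=\int|z|\varphi_\pm(z)\,dz$, and let $M_g$ be the one that applies to block $g$. Let $\mathcal G_\ell$ be the event that, for all blocks $g$, all $i$ in block $g$ and all $j\in[k]$:

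1. $|Z_i|\le\kappa$ and $|\mathbf 1^\top Z_g|\le\kappa\sqrt k$;
2. $|\lambda_{gj}|\ge\epsilon/k^2$;
3. $\big|\sum_{j\le q}u_{ji}\operatorname{sgn}z_{gj}\big|\le\kappa$;
4. $\sum_{j\le q}|u_{ji}|\,\mathbb 1\{|z_{gj}|\le9\kappa|u_{j\ell}|\}\le19\kappa$;
5. $\big|\sum_{j\le q}|z_{gj}|-qM_g\big|\le k^{3/4}$.

The densities $\varphi$ and $\varphi_\pm$ are symmetric and bounded by 1. Their moment generating functions are at most $(1+3e^{-\kappa^2/2})e^{t^2/2}$. Hence $P_\ell(|u^\top Z_g|>\kappa)\le4e^{-\kappa^2/2}$ for every unit vector $u$, which handles item 1.

By (1), $\lambda_{gj}$ is affine in $z_{gj}$ given the other coordinates, with slope $\omega_g\epsilon(1-u_{j\ell}^2)\ge3\epsilon/32$. So each condition in item 2 fails with probability $O(k^{-2})$.

The sum in item 4 has mean at most $18\kappa\sum_j|u_{ji}u_{j\ell}|\le18\kappa$. Since $\sum_ju_{ji}^2=1$, Hoeffding's inequality bounds each failure probability in items 3 and 4 by $2e^{-\kappa^2/2}$. Chebyshev's inequality gives $O(k^{-1/2})$ per block for item 5. A union bound yields $P_\ell(\mathcal G_\ell)\ge1-k^{-1/3}$.

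From now on, assume $Z\in\mathcal G_\ell$.

**Step 3: the primal solution.** Setting all terms on the right of (3) to zero determines a unique point $x^*$. It has $|x^*|=1$ and $s_g^*=\sum_jh_j\varsigma_{gj}u_j$.

By (1), $\varsigma_{gj}\ne\operatorname{sgn}z_{gj}$ implies $|z_{gj}|\le9\kappa|u_{j\ell}|$. Items 3 and 4 therefore give
$$\|s^*\|_\infty\le h(\kappa+38\kappa+k^{-1/2})\le a/2.$$
Thus every probe $i\ne\ell$ has $x_i^*=a+s_i^*\in[a/2,3a/2]$, and every twin has weight at least $a$. Probes and twins together have weight at most $5/8$. Also $|x_+^*-1/4|\le\eta$, so the filler has weight at least $1/10$. Moreover $\phi_\ell(x^*)\ge a/2$, and each box form outside $\mathcal F$ equals $2h_j$.

It remains to check the other selectors. Let $F_g=\sum_{g(i)=g}\theta_ix_i^*$. Then
$$F_g/\epsilon=a\mathbf 1^\top Z_g+\sum_jh_j\varsigma_{gj}z_{gj}-Z_\ell(a+s_\ell^*)\,\mathbb 1\{g(\ell)=g\}.$$
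We have $0\le|z_{gj}|-\varsigma_{gj}z_{gj}\le18\kappa|u_{j\ell}|$ and $\sum_j|z_{gj}|\le k\kappa$. With items 1 and 5, this gives
$$F_g=\epsilon h\big(qM_g+O(k^{3/4})\big).$$

Repeated integration by parts on $[0,\infty)$ gives
$$\int|z|\varphi(z)\cos(\kappa z)\,dz=-2\varphi(0)\kappa^{-2}+O(\kappa^{-3}).$$
As $4\varphi(0)>1$, it follows that $M_--M_+\ge\kappa^{-2}$.

For a probe $i\ne\ell$, the sets $A_i\setminus A_\ell$ and $A_\ell\setminus A_i$ have the same positive size. Since $\psi_\ell(x^*)=0$ and $x_\ell^*=0$,
$$\psi_i(x^*)=\frac18\Big(\sum_{g\in A_i\setminus A_\ell}F_g-\sum_{g\in A_\ell\setminus A_i}F_g\Big)-3\Delta x_i^*\ \ge\ \frac{\epsilon hq}{16\kappa^2}-\frac92a\Delta\ \ge\ a\Delta.\tag{4}$$

So $x^*$ is feasible. All coefficients in (3) are positive, so $x^*$ is the unique optimum and $v=\bar v$. It has $2K+1$ positive entries and $2K+1$ binding constraints, which is Assumption 2. Identity (3) also exhibits the dual prices $y_1,y_f$ and the reduced cost $\Delta_\ell=\bar\Delta$.

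**Step 4: the gap.** Let $x$ be feasible, and put $D=v-\mu^\top x$ and $\nu=k^2D/\epsilon$. Every coefficient in (3) is at least $\epsilon/k^2$. Hence $x_\ell$, $\iota$ and $|f(x)|$ for $f\in\mathcal F$ are all at most $2\nu$.

The box forms then give $|u_j^\top(s_g-s_g^*)|\le4\nu$, so $\|s-s^*\|_1\le4K\nu$. The substitutions of Step 1 yield
$$\|x-x^*\|_1=O(K\nu)\le k^5D/\Delta.$$

By Step 3, every positive entry and every positive slack of $x^*$ is at least $\Delta/k^3$. Each of them changes by at most $\|x-x^*\|_1$ when $x^*$ is replaced by $x$. If $\varrho\ge0$ is its value at $x$, then $\varrho+k^5D/\Delta\ge\Delta/k^3$, and so $D+\varrho\ge\Delta^2/k^8$. This proves $\delta\ge\Delta^2/d^8$.

**Step 5: the optimal policy.** Let $T'=T-4K$. Consider the policy that first plays each probe and each twin $n_i=\lfloor T'x_i^*\rfloor$ times. Let $\Xi_g$ be the sum of the signs drawn in block $g$. For each probe $i$, put
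$$X_i=T'/4+\sum_g\omega_{ig}\Xi_g-3\Delta n_i.$$
Then $\mathbb E[X_i]=T'(x_+^*+\psi_i(x^*))+O(1)$. By Hoeffding's inequality, with probability at least $1-1/T$ every $X_i$ is within $T^{2/3}$ of its mean.

On that event, the policy plays the bonus arm $\lfloor X_\ell\rfloor$ times, and then the filler until there are $T'$ plays in total. Both counts are nonnegative by Step 3. Otherwise the policy idles.

A knapsack with form $f$ is used in the amount $(T'-f(n))/2$, so it suffices to show $f(n)\ge-4K$.

- Floors and boxes do not distinguish the bonus arm from the filler. With these two merged, $\|n-T'x^*\|_1\le4K$, so the inequality holds.
- The realized value of selector $i$ is $X_i-\lfloor X_\ell\rfloor$. It is nonnegative by (4), since $T'a\Delta\ge T^{3/4}/2$.

The expected reward is $T'v-O(1)\ge Tv-d$. ∎

### A4 Proof of Lemma 4

We first modify the experiment. Let $Y_{i,1},\dots,Y_{i,N}$ be independent normal variables with mean $\sqrt{\pi/2}\,\epsilon Z_i$ and variance 1. Use their signs as the first $N$ outcomes of probe $i$. Generate later outcomes from independent uniform variables, with mean $\epsilon Z_i$ clipped to $[-1,1]$. Let $R$ collect these uniform variables and the algorithm's randomness.

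If $\|Z\|_\infty\le\kappa$, each modified sign has mean $\epsilon Z_i+O(\eta^3)$. The Kullback–Leibler divergence between the two experiments is then $O(KN\eta^6)=O(\kappa^2/K^3)$. By Pinsker's inequality, the modification changes the law of $S$ by $O(1/k)$. Dropping the conditioning on $\mathcal G_\ell$ changes it by at most $k^{-1/3}$.

Let $P_0$ make $Z$ standard normal, and let $Q$ be the law of $S$ in the modified experiment under $P_0$. Fix a set $S_0$ of at most $q$ probes. The event $\{S=S_0\}$ is determined by $(Y,R,Z_{S_0})$. Indeed, the run can be simulated from these variables until $S$ is settled or a probe outside $S_0$ enters it. It thus suffices to prove that, uniformly,
$$\mathbb E_0\Big[\frac{dP_\ell}{dP_0}(Z)\ \Big|\ Y,Z_{S_0}\Big]=1+O(1/k).\tag{5}$$

Up to a normalizing factor $1+O(1/k)$, the density ratio equals
$$\prod_{g\in[p],\,j\le q}(1\pm\cos\kappa z_{gj})=\sum_{\nu\in\{0,\pm1\}^{p\times q}}\pm\,2^{-\|\nu\|_1}\exp\Big(\mathrm i\kappa\sum_gW_g^\top Z_g\Big),\qquad W_g=\sum_{j\le q}\nu_{gj}u_j.$$
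The term $\nu=0$ equals 1.

Under $P_0$, given $(Y,Z_{S_0})$, the coordinates $Z_i$ with $i\notin S_0$ are independent normals with variance $(1+\pi N\epsilon^2/2)^{-1}\ge1/3$. By Lemma 2, at least $3/4$ of the squared norm of each $W_g$ lies outside $S_0$. Also $\sum_g\|W_g\|_2^2=\|\nu\|_1$.

The conditional mean of the exponential therefore has modulus at most $e^{-\kappa^2\|\nu\|_1/8}\le k^{-3\|\nu\|_1}$. The terms with $\nu\ne0$ contribute at most $(1+k^{-3})^{pq}-1=O(1/k)$ in total. This proves (5). ∎

### A5 Proof of Lemma 5

Let $x=n/T$ be the realized frequencies. A floor or box with form $f$ has leftover $T(\iota+f(x))/2$. All leftovers are at least $-1$, and $\|y^*\|_1\le2$. So it suffices to find one knapsack whose price times leftover is at least $8\Delta T/d^2$.

If $\iota\ge h$, time contributes at least $Th/10$, which is enough.

If $\iota<h$, the boxes give $|u_j^\top s_g|\le h+\iota+2/T\le3h$ for all $g,j$. Then $\|s\|_2^2\le9Kh^2$, so at least $K/2$ probes have $|s_i|\le a/2$. Fewer than $q$ probes are inspected. Hence one of these probes, say $i$, is uninspected and differs from $\ell$. It has $x_i\le N/T\le a/4$, and so
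$$\iota+\phi_i(x)=\iota+a|x|+s_i-x_i\ge a/4.$$
This floor contributes at least $3Ta\eta/32\ge8\Delta T/d^2$. ∎

### A6 Proof of Proposition 1

Take $Q$ from Lemma 4. We choose an instance in some $\mathcal G_\ell$, so part (a) follows from Lemma 3.

Suppose $Q(|S|<q)\ge1/2$. Then, for any $\ell$, some $Z\in\mathcal G_\ell$ has $\mathbb P(|S|<q)\ge1/4$. Lemma 5 gives $\mathcal K\ge2\Delta T/d^2-2\ge\Delta T/d^2$.

Otherwise $\sum_\ell Q(\ell\in S)\ge q/2$, so some $\ell$ has $Q(\ell\in S)\ge q/(2K)$. This is of order $1/\log d$, far above the error in Lemma 4. Hence some $Z\in\mathcal G_\ell$ has $\mathbb P(\ell\in S)\ge q/(4K)$. On that instance,
$$\mathbb E[n_\ell]\ge\frac{qN}{4K}=\Omega\Big(\frac{k^2}{\Delta^2\kappa^6\log d}\Big)=\Omega\Big(\frac{d^2}{\Delta^2\log^6d}\Big).$$

Finally, Lemma 1 and part (a) give $\mathrm{Regret}\ge\mathcal A+\mathcal K-d$. In the first case, $\mathcal A\ge0$ and $\mathcal K\ge d^2/\Delta$. In the second, $\mathcal A\ge\Delta\,\mathbb E[n_\ell]$ and $\mathcal K\ge-2$. ∎

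## Appendix B. Analysis of Phase I of Algorithm 1

Let $\mathcal E$ be the event that, throughout Phase I, all empirical means of each arm $i$ are within $r_i$ of the true means. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2mdTe^{-2L}\le1/T$.

On $\mathcal E$ we have $V(-1)\le v\le V(3)$ and $v_i\le V_i(1)$. An arm that passes Step 1 thus has $v_i<v$, so $\hat{\mathcal I}\subseteq\mathcal I^*$. Moreover, the vertex $x$ of Step 2 satisfies
$$Cx\le(b+4w)\mathbf 1,\qquad \mu^\top x\ge V(3)-4w\ge v-4w.\tag{6}$$

### B1 Stability of the Optimal Basis

The next lemma rests on the identity $|\mathcal I^*|+|\mathcal J'|=d$, which LSY use as their stopping rule.

**Lemma 6.** Let $x$ be a vertex of a polyhedron $\{x\ge0:\tilde Cx\le\tilde b\}$ with $d$ rows, and let $\tilde s=\tilde b-\tilde Cx$. Suppose that, for some $u<\delta/4$,
$$\mu^\top x\ge v-u,\qquad\|\tilde s-(b\mathbf 1-Cx)\|_\infty\le bu.$$
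Then $x_i=0$ for all $i\in\mathcal I'$, and $\tilde s_j=0$ for all $j\in\mathcal J^*$.

*Proof.* The point $x'=x/(1+u)$ is feasible for the true LP and has value at least $v-2u$. If $x_i=0$ for some $i\in\mathcal I^*$, then $v_i\ge v-2u$. If $\tilde s_j=0$ for some $j\in\mathcal J'$, then $x'$ has slack at most $2u$ in row $j$, so $v^j\ge v-4u$. Both contradict the definition of $\delta$.

We have found $d$ positive entries of $(x,\tilde s)$. A vertex has at most $d$, so all other entries vanish. ∎

### B2 Proof of Proposition 2

Work on $\mathcal E$, where sub-optimal arms are played only in Step 4. By (6),
$$\sum_i\Delta_ix_i=y^{*\top}Cx-\mu^\top x\le8w/b.\tag{7}$$
Since $V(3)>0$, we have $w>0$. The vertex $x$ has at most $d$ positive entries, and $|x|\le1$. So each of the two conditions defining $P$ discards at most $w/4$ of $\sum x_ir_i$, and $\sum_{i\in P}x_ir_i\ge w/2$.

**The first bound.** Let $i\in P\cap\mathcal I'$. By (7), $\Delta_ix_i\le32d\,x_ir_i/b$. Lemma 6 with $u=4w/b$ shows that $w\ge b\delta/16$. Therefore
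$$r_i\ge\max\Big\{\frac{b\Delta_i}{32d},\ \frac{b\delta}{64}\Big\}.\tag{8}$$
For $0<r\le1$, an arm is played at most $2L/r^2$ times while its radius is at least $r$. The event $\mathcal E^c$ adds at most 1 to $\mathbb E[n_i]$. This proves the first bound.

**The second bound.** Step 3 has at most $\Lambda=1+\log_2T$ classes, so $\sum_{i\in P'}x_ir_i\ge w/(2\Lambda)$. Radii within a class differ by a factor of at most $\sqrt2$. By (8), either $P'$ has no sub-optimal arm, or all its radii are at least $r_0=b\Delta_{\min}/(64d)$. In both cases, (7) shows that the sampling distribution $\pi$ satisfies
$$\sum_i\pi_i\Delta_i\le\frac{16\Lambda}b\sum_i\pi_ir_i\,\mathbb 1\{r_i\ge r_0\}.$$

Sum this over the rounds $t\le T_1$ in which all estimates so far are valid, and take expectations. All other rounds contribute at most $(T/b)\,\mathbb P(\mathcal E^c)\le1/b$ to $\mathcal A$.

The radii at the first $n$ plays of an arm sum to at most $3\sqrt{Ln}$. Those that are at least $r_0$ sum to at most $5L/r_0$. As $|\mathcal I^*|\le d$,
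$$\mathcal A\le\frac{48\Lambda}b\sum_{i\in\mathcal I'}\mathbb E\sqrt{Ln_i}+\frac{80\Lambda dL}{br_0}+\frac1b.$$
Now use
$$\frac{48\Lambda}{b}\sqrt{Ln_i}\le\frac{\Delta_in_i}2+O\Big(\frac{\Lambda^2L}{b^2\Delta_i}\Big),$$
subtract $\mathcal A/2$ from both sides, and note that $\Lambda=O(L)$. ∎

### B3 Identification of the Optimal Arms

**Lemma 7.** Under the condition of Proposition 3, $\hat{\mathcal I}=\mathcal I^*$ on $\mathcal E$.

*Proof.* For large $c_1$, Phase I lasts at most $3T_1\le bT$ rounds, so it is completed. Each arm played in Step 4 has $r_i\ge w/4$. If $w\ge b^2\delta/64$ held in every round, we would get $T_1=O(mL/(b^4\delta^2))$, which is false for large $c_1$. So consider a round with $w<b^2\delta/64$.

The point $x/(1+4w/b)$ is feasible both for $V(-1)$ and for the true LP. Hence
$$V(-1)\ge v-8w/b,\qquad V(3)\le v+8w/b.$$

Fix $i\in\mathcal I^*$. Let $x'$ attain $V_i(1)$, and put $w'=r^\top x'$.

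- If $w'\le b\delta/8$, the same rescaling argument gives $V_i(1)\le v_i+4w'/b\le v-\delta/2$.
- If $w'>b\delta/8$, we use that $x'$ is feasible for $V(3)$. This gives $V_i(1)\le V(3)-2w'\le v+8w/b-b\delta/4$.

In both cases $V_i(1)<v-8w/b\le V(-1)$, so $i$ passes Step 1. ∎

## Appendix C. Analysis of Phase II of Algorithm 1

We prove Proposition 3. The event $\mathcal E^c$ contributes at most 1 to $\mathcal K$, so we condition on a Phase I history in $\mathcal E$. Norms in this section are sup norms.

Put $\gamma=\delta/100$. For large $c_1$, the frozen estimates on $\hat{\mathcal I}=\mathcal I^*$ have error at most $\sqrt{mL/T_1}\le b\gamma$. Also $\|e_{t_0}\|\le6T_1/(b(T-3T_1))\le\gamma$.

**The leftover.** Let $\rho$ be the first round in which the loop condition fails. Let $\tilde s_t=b(\mathbf 1-e_t)-\hat Cx_t\ge0$. By induction, for $t_0\le t\le\rho$ and in every row $j\ge2$,
$$B^{(t-1)}=bH_t(\mathbf 1-e_t/2)+\sum_{t_0\le t'<t}\tilde s_{t'}.$$
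While the loop runs this is at least $9/4$, so no budget is overdrawn. At $t=\rho$ the same identity holds in expectation for the time row, because $\tilde s_{t,1}/b$ is the probability of idling. Since $\|\xi_t\|\le1/b$, we have $\|e_\rho\|\le3/2$. Thus
$$\mathbb E[y^{*\top}B^{(\tau)}]\le\mathbb E\Big[2H_\rho+\sum_{t_0\le t<\rho}y^{*\top}\tilde s_t\Big].\tag{9}$$

**The deviation process.** Extend $e_t$ up to $t=T$ by setting $\xi_t=0$ for $t\ge\rho$. Solving the recursion gives
$$e_t=\frac{T-t}{T-t_0}\,e_{t_0}+2\sum_{t_0\le t'<\min\{t,\rho\}}a_{t't}\,\xi_{t'},\qquad a_{t't}=\frac{T-t}{(T-t')(T-t'-1)}.$$
For fixed $t$, the weights are at most $1/H_t$ and sum to at most 1.

Each $\xi_{t'}$ is a conditional mean of norm at most $\gamma$ plus a martingale difference of norm at most $1/b$. Hence $\|e_t\|\le3\gamma+D_t$, where $D_t$ is the norm of the martingale part. Azuma's inequality gives $\mathbb P(D_t>u)\le2de^{-b^2H_tu^2/8}$. Consequently,
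$$\sum_t\mathbb E(D_t-\gamma)^+\le\int_\gamma^\infty\frac{8(1+\log2d)}{b^2u^2}\,du=O\Big(\frac{\log(3d)}{b^2\delta}\Big).\tag{10}$$

**The slack terms.** Let $t<\rho$, and put $u_t=\|e_t\|+3\gamma\le D_t+6\gamma$. The point $(1-\|e_t\|-\gamma)x^*$ is feasible in Step 5, so $\mu^\top x_t\ge v-u_t$. Also $\|\tilde s_t-(b\mathbf 1-Cx_t)\|\le bu_t$. It follows that
$$y^{*\top}\tilde s_t\le v-\mu^\top x_t+u_t\le2u_t.$$
By Lemma 6, the left side vanishes unless $u_t\ge25\gamma$. In that case $u_t\le2(D_t-\gamma)$. So $y^{*\top}\tilde s_t\le4(D_t-\gamma)^+$ always holds.

**The stopping term.** If $H_\rho\ge3/b$, then $\|e_\rho\|>1/2$. For $t\ge\rho$ we have $e_t=e_\rho(T-t)/(T-\rho)$. Hence $\|e_t\|\ge3/8$ in at least $H_\rho/4$ rounds, and each of them has $D_t-\gamma\ge1/4$. In all cases, therefore,
$$H_\rho\le3/b+16\sum_t(D_t-\gamma)^+.$$

Substituting the last two bounds into (9) and applying (10) completes the proof. ∎

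## Appendix D. Proof of Proposition 5

The optimal solutions are
$$x^*=\frac{(1,\,2\varepsilon,\,0)}{1+2\varepsilon},\qquad y^*=\Big(\frac14,\ \frac3{4+8\varepsilon}\Big).$$
So $\Delta_3=y_2^*-1/2\in[1/5,1/4]$. Removing arm 2 loses $x_2^*/8$, and removing arm 1 leaves value $3/8$. Hence $\delta=\varepsilon/(4+8\varepsilon)$. Rounding $Tx^*$ shows that $\mathrm{OPT}\ge Tv-1$. By Lemma 1, it suffices to bound $\mathbb E[n_3]$.

Let $M_0=\lceil200\log T\rceil$ and $M=\lfloor2\log T/(9\varepsilon^2)\rfloor$. An arm with at least $M_0$ plays has radius at most $1/10$. An arm with at most $M$ plays has radius at least $3\varepsilon$. Also $M-M_0\ge\log T/(5\varepsilon^2)$.

Let $\rho$ be the earlier of round $\lfloor\varepsilon T\rfloor$ and the round of the $M$-th play of arm 1. Up to round $\rho$, the remaining budget per remaining round is at least $1/2-\varepsilon$.

Let $x$ be the normalized solution in such a round. Arm 2 earns a reward using only time, so the time constraint is tight and $x_1+x_2+x_3=1$. Suppose an arm $i\in\{1,2\}$ has at least $M_0$ plays and $x_i>0$. Its optimistic reward is at most $0.6$, which is below that of arm 3. The optimistic resource constraint must then be tight, since otherwise moving weight from $i$ to arm 3 would improve the objective.

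- For $i=1$ with radius $r$, tightness gives $(1/2+\varepsilon-r)x_1+x_3\ge1/2-\varepsilon$. So $x_3\ge r-2\varepsilon\ge\varepsilon x_1$.
- For $i=2$, tightness gives $x_1+x_3\ge1/3$. So $x_2\le2(x_1+x_3)$.

Let $N_i$ count the plays of arm $i$ up to round $\rho$. Summing these inequalities over the rounds and taking expectations gives
$$\mathbb E[N_3]\ge\varepsilon\,\mathbb E(N_1-M_0)^+,\qquad \mathbb E[\rho]\le M_0+3M+3\,\mathbb E[N_3].$$

If $\mathbb P(N_1=M)\ge1/2$, the first inequality gives $\mathbb E[N_3]\ge\log T/(10\varepsilon)$. Otherwise $\mathbb E[\rho]\ge\lfloor\varepsilon T\rfloor/2$, and the second inequality gives the same bound for all large $T$. ∎
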